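\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\rho_{\mathrm{det}}}
\newcommand{\rr}{\rho_{\mathrm{rand}}}
\newcommand{\OFF}{\mathit{OFF}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{observation}{Observation}

\begin{document}
\title{Self-Adjusting Homogeneous Networks:\\ Only Near-Meshes Can Do Without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Self-Adjusting Homogeneous Networks}
\institute{}
\maketitle

\begin{abstract}
A self-adjusting network serves pairwise requests on a fixed host graph, and may swap neighboring nodes at unit cost to shorten future routes. Avin, van Duijn and Schmid analyzed the line under linear demand, and asked about other topologies and about randomization.

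We answer both questions for arbitrary requests on \emph{homogeneous} hosts, at the level of polynomial versus subpolynomial competitive ratios. These are the $n$-vertex graphs whose balls grow at the same rate everywhere, up to a factor $n^{o(1)}$ in the radius. They include all vertex-transitive graphs. Every such host has a randomized $n^{o(1)}$-competitive algorithm against an oblivious adversary. Our main result is that it has a \emph{deterministic} one if and only if it is a near-mesh: for every $\eps>0$, it is spanned with dilation $n^\eps$ by a bounded-dimensional grid of cliques that has the same growth up to a factor $n^\eps$ in the radius. For example, randomization gives a polynomial advantage on Sierpi\'nski networks and on 4-regular Cayley graphs of Heisenberg groups, but only a polylogarithmic one on grids of fixed dimension. Our algorithms are centralized, and we do not bound their running time.
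\end{abstract}

\section{Introduction}

Virtualization lets an operator move communication endpoints while the physical topology stays fixed. Placing frequent partners near each other shortens their routes, but every move has a price and future traffic is unknown. Avin, van Duijn and Schmid~\cite{ADS} modeled this tradeoff as a version of list update~\cite{ST} in which requests are pairs of nodes. They treated the line when the requests come from a hidden path. They closed by asking what can be achieved on more general topologies, and with randomization.

Behind the first question lies a design problem: \emph{which topologies can follow a changing demand at all?} An algorithm that never moves is competitive up to the diameter. The problem therefore concerns hosts of large diameter, such as those wired with short links in physical space.

One might expect any sufficiently symmetric host to do. We show that this is true for randomized algorithms and false for deterministic ones. Among hosts that grow at the same rate everywhere, a subpolynomial deterministic ratio forces the host to be close to a grid.

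\subsection{Formal Model}

We use the model of~\cite{ADS} on an arbitrary host, without spare vertices.
\begin{itemize}
\item The \emph{host} $N$ is a connected graph on $n$ vertices with hop distance $d_N$. We write $\vol(r)=\vol_N(r)$ for the largest size of a closed ball of radius $r$.
\item A \emph{configuration} is a bijection $h$ from a set $V$ of $n$ \emph{nodes} to $N$. A \emph{swap} exchanges the nodes on two adjacent vertices and costs $1$.
\item A \emph{request} $\sigma_t=(u,v)$ is any pair of distinct nodes. The algorithm moves by swaps to a configuration $h_t$ and then pays $d_N(h_tu,h_tv)$. (Serving before moving changes costs by at most a factor $2$.)
\item An online algorithm is \emph{$\rho$-competitive} if its expected cost on every fixed sequence $\sigma$ is at most $\rho$ times the offline optimum, plus a constant depending on $N$. The infima of the deterministic and randomized ratios are $\rd$ and $\rr$.
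\end{itemize}

\begin{definition}[Homogeneous host]
For $\kappa\ge1$, a host is \emph{$\kappa$-homogeneous} if, for all $r$, every ball of radius $\kappa r$ has at least $\vol(r)$ vertices.
\end{definition}

Vertex-transitive graphs, and hence all Cayley graphs, have $\kappa=1$. Call a family of hosts \emph{$Q$-dimensional} if every ball of radius $r$ between $1$ and the diameter has $\Theta(r^Q)$ vertices. Such hosts have $\kappa=O(1)$.

\begin{definition}[Mesh]
Let $L_1\ge\dots\ge L_d\ge1$ be integers with product $P\le n$. Number the cells of the $L_1\times\dots\times L_d$ grid along its snake-like Hamiltonian path. Distribute $n$ vertices so that the first $i$ cells together hold $\lfloor in/P\rfloor$ of them, and join two vertices if their cells are equal or adjacent. The result $M$ is a \emph{mesh of dimension $d$}.

For $\alpha,\beta\ge1$, a host $N$ is an \emph{$(\alpha,\beta)$-mesh of dimension $d$} if there are such an $M$ and a bijection $f:M\to N$ with
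\[
d_N(fx,fy)\le\alpha\, d_M(x,y)\quad\text{for all }x,y,\qquad
\vol_N(r)\le\vol_M(\beta r)\quad\text{for all }r.
\]
\end{definition}

The first condition says that $f$ has \emph{dilation} at most $\alpha$. It implies $\vol_M(r)\le\vol_N(\alpha r)$, so $M$ and $N$ grow alike. For fixed $d$, every ball of radius $r\ge1$ in $M$ has $\Theta(U(r))$ vertices, where
\[
U(r)=n\prod_{i=1}^d\min\{1,r/L_i\}.
\]
In particular, $M$ is $O(1)$-homogeneous.

\subsection{Contributions}

Our main result is the following characterization.

\begin{theorem}\label{thm:main}
Consider a sequence of $\kappa$-homogeneous hosts with $n\to\infty$ and $\kappa=n^{o(1)}$.
\begin{enumerate}
\item[(a)] $\rr=n^{o(1)}$.
\item[(b)] $\rd=n^{o(1)}$ if and only if, for every $\eps>0$, there is a $d$ such that all but finitely many of the hosts are $(n^\eps,n^\eps)$-meshes of dimension $d$.
\end{enumerate}
\end{theorem}

The upper bounds are quantitative. On every $\kappa$-homogeneous host we obtain $\rr\le\kappa\cdot2^{O(\sqrt{\log n\log\log n})}$. On every $(\alpha,\beta)$-mesh of fixed dimension we obtain $\rd\le\alpha\beta(\log n)^{O(1)}\rr$. Even for the line, the best published bound that we know for arbitrary requests is the trivial $O(n)$; see~\cite{DPBMS}. The method also gives explicit exponents.

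\begin{corollary}\label{cor}
Each of the following families has $\rr=n^{o(1)}$.
\begin{enumerate}
\item[(i)] If $Q$ is not an integer and $q=\lfloor Q\rfloor$, then $Q$-dimensional hosts have $\rd\ge n^{\frac{Q-q}{Q(q+1)}-o(1)}$. For Sierpi\'nski gasket graphs, $Q=\log_23$ and $\rd=\Omega(n^{0.18})$.
\item[(ii)] If $Q$ is an integer, then $Q$-dimensional hosts have $\rd=\alpha\cdot n^{\pm o(1)}$. Here $\alpha$ is the least dilation of a bijection from the mesh with $Q$ sides $\lfloor n^{1/Q}\rfloor$ to the host.
\item[(iii)] The Cayley graphs of the Heisenberg groups over $\mathbb Z/p\mathbb Z$, with the two standard generators, have $\rd\ge n^{1/30-o(1)}$.
\end{enumerate}
\end{corollary}

\subsection{Organization}

Section~\ref{sec:metrics} relaxes configurations to metrics. Section~\ref{sec:lower} shows that a good deterministic algorithm forces a mesh, and Section~\ref{sec:upper} gives the algorithms. Related work and open problems follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}. The appendix proves the geometric lemma used for derandomization.

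\section{From Configurations to Metrics}\label{sec:metrics}

Throughout, $n$ is sufficiently large, $\ell=\ln n$, and $x^+=\max\{x,0\}$. The positive constants $C,c$ may change from line to line and may depend on fixed parameters such as a dimension. Unless stated otherwise, $N$ is $\kappa$-homogeneous.

Put $\|h-h'\|=\sum_vd_N(hv,h'v)$. The least number of swaps from $h$ to $h'$ lies between $\|h-h'\|/2$ and $2\|h-h'\|$. For the upper bound, two nodes at distance $k$ can be exchanged with $2k-1$ swaps, and a cyclic shift is a product of exchanges between consecutive vertices of the cycle.

\begin{observation}\label{obs:growth}
For $a,r\ge1$, every ball of radius $4\kappa ar$ is all of $N$ or has at least $a\vol(r)$ vertices.
\end{observation}

Indeed, along a shortest path from the center to a vertex outside the ball, we can place $\lceil a\rceil$ disjoint balls of radius $\kappa r$ that stay inside it.

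\begin{definition}
A metric $\delta$ on at most $n$ points is \emph{admissible} if distinct points have distance at least $1$ and every ball of radius $r$ has at most $2\vol(2r)$ points.
\end{definition}

\begin{observation}\label{obs:average}
For every random configuration $H$, the metric $\delta(u,v)=\E\,d_N(Hu,Hv)$ is admissible.
\end{observation}

This follows from Markov's inequality: if $\delta(u,v)\le r$, then $Hu$ is within $2r$ of $Hv$ with probability at least $1/2$.

We now prove an approximate converse. Every admissible metric can be realized \emph{in expectation}, whatever the shape of the host. A deterministic algorithm will have to realize it for all pairs at once.

\subsection{Random Selection}

We use the rule of Calinescu, Karloff and Rabani~\cite{CKR}. Fix a finite set $A$ and a \emph{scale} $g>0$. Draw $\theta$ uniformly from $[0,g]$, and independently a uniformly random order of $A$. For $f:A\to[0,\infty)$ with minimum $0$, let $\sel(f)$ be the first element of $S_f(\theta)=\{a:f(a)\le\theta\}$. Put $\phi(f)=\E\ln|S_f(\theta)|\in[0,\ln|A|]$.

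\begin{lemma}\label{lem:select}
If $f'\le f+\eta$ with $\eta\ge0$, then
\[
\Pr[\sel(f)\ne\sel(f')]\le 2\eta\ln|A|/g+\phi(f')-\phi(f).
\]
If $|f-f'|\le\eta$, the probability is at most $2\eta\ln|A|/g$.
\end{lemma}

\begin{proof}
Nonempty sets $S\subseteq S'$ have different first elements with probability $1-|S|/|S'|\le\ln(|S'|/|S|)$. Both $S_f(\theta)$ and $S_{f'}(\theta)$ lie in $S_{f'}(\theta+\eta)$. Given $\theta$, the probability is thus at most
\[
2\ln\frac{|S_{f'}(\theta+\eta)|}{|S_{f'}(\theta)|}+\ln\frac{|S_{f'}(\theta)|}{|S_f(\theta)|}.
\]
Since $\ln|S_{f'}(\cdot)|$ takes values in $[0,\ln|A|]$, the first term has mean at most $2\eta\ln|A|/g$. For the second claim, exchange $f$ and $f'$ if necessary so that $\phi(f')\le\phi(f)$. \qed
\end{proof}

\subsection{Realizing a Metric in Expectation}

Let $k=2+\lceil\log_2n\rceil$ and $R_j=(2k+1)^j$. Put $Y_0=N$, and let $Y_j$ be a maximal subset of $Y_{j-1}$ with pairwise distances at least $R_j$. Make each point of $Y_{j-1}$ a child of a nearest point of $Y_j$. After $O(\ell)$ levels one point remains. The descendants in $Y_0$ of a point $y\in Y_j$ form a \emph{cluster of level $j$}.

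This cluster lies within $2R_j$ of $y$. It also contains the ball of radius $R_j/4$ around $y$: for $j\ge1$, the level-$(j-1)$ ancestor of a vertex of that ball is within $R_j/4+2R_{j-1}<R_j/2$ of $y$.

For $x\ne y$ put $d_*(x,y)=R_j$, where $j$ is the least level at which $x$ and $y$ share a cluster. Then $d_*$ is a metric and $d_N\le4d_*$.

\begin{lemma}\label{lem:balance}
For every admissible $\delta$ on $V$ and every map $X:V\to N$, there is a random configuration $H$ such that
\[
\E\,d_*(Hu,Hv)\le d_*(Xu,Xv)+C\kappa\ell^5\delta(u,v)\qquad\text{for all }u,v.
\]
Moreover, $\sum_vd_*(Xv,Hv)\le C\ell\sum_vd_*(Xv,hv)$ always holds, for every configuration $h$.
\end{lemma}

\begin{proof}
\emph{A random order.} For $g=\frac12,1,2,\dots$, up to the first power of two that is at least $n$, label each $v$ by $\sel(\delta(v,\cdot))$ at scale $g$. At scale $\frac12$ every node is its own label. Sort $V$ lexicographically by labels, with large scales first.

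Fix $u\ne v$, and let $g^*$ be the largest scale at which their labels differ. By Lemma~\ref{lem:select}, $\E g^*\le C\ell^2\delta(u,v)$. The ranks of $u$ and $v$ differ by at most $2\vol(4g^*)$. This is trivial if $g^*$ is the top scale. Otherwise all nodes between them share a label at scale $2g^*$, so they lie in a $\delta$-ball of radius $2g^*$.

\emph{Balancing.} Place the nodes according to $X$ and process the levels from the top. Suppose that a cluster of level $j$ holds exactly as many nodes as it has vertices. We achieve the same for its children in at most $k$ rounds.

Choose one child as the \emph{hub}. In the first round, all other children send their surplus to it. The children now form a group with the correct total load, in which only the hub can be overloaded. In each later round, split every group of two or more children into halves. The hub sends the total deficit of the other half to one child of that half, which becomes its hub.

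In each round a child sends at most once, and only if it is overloaded. The number of nodes sent in a round is at most the initial total surplus. A sender chooses the nodes to send as a uniformly random cyclic interval of the required length, in the order induced on its current nodes. They are all placed on one vertex of the receiver. After level $1$ we have a configuration $H$.

\emph{Distances.} The $d_*$-distance of $u$ and $v$ increases only when a sender $S$ holds both and sends just one. It then becomes $R_j$. Given the order and the past, this has probability at most $\min\{1,4\vol(4g^*)/|S|\}$. The cluster $S\ne N$ contains a ball of radius $R_{j-1}/4$, so Observation~\ref{obs:growth} bounds the probability by $256\kappa g^*/R_{j-1}$. There are $O(\ell^2)$ rounds in total and $R_j/R_{j-1}=O(\ell)$. This gives the first claim.

\emph{Movement.} Let $n_j$ be the number of node moves at level $j\ge1$, and let $a_j$ count the nodes with $d_*(Xv,hv)\ge R_j$. When level $j$ begins, all but $a_j+\sum_{i>j}n_i$ nodes $v$ are in the level-$(j-1)$ cluster of $hv$. This bounds the total surplus, so $n_j\le k(a_j+\sum_{i>j}n_i)$. Since $\sum_{j<i}R_j\le R_i/(2k)$, we get
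\[
\sum_jR_jn_j\le2k\sum_jR_ja_j\le4k\sum_vd_*(Xv,hv).
\]
A move at level $j$ has length $R_j$, which proves the second claim. \qed
\end{proof}

\section{A Lower Bound}\label{sec:lower}

This section proves the necessity of the condition in Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:lower}
If a sequence of hosts with $n\to\infty$ has $\kappa=n^{o(1)}$ and $\rd=n^{o(1)}$, then for every $\eps>0$, all but finitely many of them are $(n^{4\eps},n^{4\eps})$-meshes of dimension $\lceil1/\eps\rceil$.
\end{theorem}

We first show that every admissible metric must fit into the host with small stretch. If the host grows with exponent below $q+1$ at some scale, then it looks at most $q$-dimensional at that scale. A $(q+1)$-dimensional grid that is mapped into it must then crowd many points together. Comparing these two facts determines the growth of the host.

Let $\lambda\ge1$ be the least number such that every admissible metric $\delta$ has an injection $h$ into $N$ with $d_N(hu,hv)\le\lambda\delta(u,v)$ for all $u,v$.

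\begin{lemma}\label{lem:stretch}
$\lambda\le C\kappa\ell^5\rd$.
\end{lemma}

\begin{proof}
Let $\delta$ be admissible. By adding very distant points, we may assume that it is defined on $V$. Suppose that every configuration has a pair $u\neq v$ with $d_N(hu,hv)\ge\lambda'\delta(u,v)$. The adversary always requests such a pair for the current online configuration. A swap reduces the distance of the pair by at most $1$, so the online cost is at least $\lambda'\sum_t\delta(\sigma_t)$.

By Lemma~\ref{lem:balance} with a constant map $X$, some fixed configuration serves the whole sequence at cost at most $C\kappa\ell^5\sum_t\delta(\sigma_t)$. Reaching it costs at most $2n^2$. Let the length of the sequence tend to infinity. \qed
\end{proof}

\begin{definition}
A \emph{$(q,r,r')$-partition} of a subset of $N$ has parts of $d_N$-diameter at most $r'$, and every set of diameter at most $r$ meets at most $q+1$ parts.
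\end{definition}

The next lemma is a single-scale form of a theorem of Papasoglu~\cite{Pap}. Its proof by ball carving and the local lemma follows Bernshteyn and Yu~\cite{BY}.

\begin{lemma}\label{lem:partition}
For each integer $q\ge0$ there is a $C$ with the following property. If $r\ge1$, $1\le X\le n$ and
\[
C\vol(CX\ell r)\le X^{q+1}\vol\bigl(r/(2\kappa)\bigr),
\]
then $N$ has a $(q,r,CX\ell r)$-partition.
\end{lemma}

\begin{proof}
Give each vertex an independent exponential radius of mean $Xr$, capped at $R=(q+2)X\ell r$. List the resulting balls in a fixed order of their centers, and assign each vertex to the first ball that contains it. The parts have diameter at most $2R$.

Let $Y$ be a maximal set of vertices with pairwise distances greater than $r$. Every set of diameter at most $r$ lies in the ball $B_y$ of radius $2r$ around some $y\in Y$. Call $y$ \emph{bad} if $B_y$ meets at least $q+2$ parts.

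Ignore the cap for a moment. By memorylessness, a random ball that meets $B_y$ fails to contain it with probability at most $4/X$, independently of the other balls. If $y$ is bad, the first $q+1$ balls that meet $B_y$ all fail. The cap matters with probability at most $n^{-q-1}$. Hence $y$ is bad with probability at most $p=2(4/X)^{q+1}$.

This event depends only on radii of vertices within $R+2r$ of $y$. The balls of radius $r/2$ around $Y$ are disjoint. So at most $D=\vol(2R+5r)/\vol(r/(2\kappa))$ bad events, including this one, share a variable with it. The hypothesis gives $epD\le1$. By the Lov\'asz local lemma, some outcome has no bad $y$. \qed
\end{proof}

\begin{lemma}\label{lem:crowd}
Let $q\ge0$ and $L,w\ge1$ be integers, and let $a\ge1$. Suppose that
\begin{equation}\label{eq:fits}
wj^{q+1}\le\vol(ja/3)\qquad\text{for }j=1,\dots,L,
\end{equation}
and that every ball of radius $\lambda aL$ has a $(q,\lambda a,r')$-partition. Then $Lw\le\vol(r'+\lambda a)$.
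\end{lemma}

\begin{proof}
Put $w$ points at each site of $\{1,\dots,L\}^{q+1}$. Give distinct points at sites $x,y$ the distance $a\max\{1,\|x-y\|_\infty\}$. By~\eqref{eq:fits} there are at most $n$ points. A ball of radius $r\ge a$ has at most $wj^{q+1}\le\vol(r)$ points, where $j=\min\{L,2\lfloor r/a\rfloor+1\}$. So the metric is admissible, and it injects into $N$ with stretch $\lambda$. The image lies in a ball of radius $\lambda aL$, which we partition.

Color each site by the part that contains the image of its first point. Regard the sites as closed unit cubes tiling a large cube. Cubes with a common point have images within $\lambda a$ of each other, so they carry at most $q+1$ colors. The connected components of the color classes thus form a closed cover in which no point lies in $q+2$ sets.

Lebesgue's covering theorem~\cite{HW} states that any such finite cover of a $(q+1)$-dimensional cube has a member touching two opposite faces. That component contains at least $L$ sites. Their $Lw$ points have distinct images, all within $r'+\lambda a$ of one vertex. \qed
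\end{proof}

We now combine these lemmas at all scales.

\begin{lemma}\label{lem:profile}
Consider hosts with $n\to\infty$ and $\kappa,\lambda=n^{o(1)}$. Suppose that $\gamma_n(s)=\log_n\vol(n^s)$ converges pointwise on $[0,\infty)$ to $\gamma$. Then there are $s_0\ge s_1\ge\dots\ge0$ with $\sum_qs_q\le1$ and
\begin{equation}\label{eq:profile}
\gamma(s)=1-\sum_{q\ge0}(s_q-s)^+\qquad\text{for all }s>0.
\end{equation}
\end{lemma}

\begin{proof}
The functions $\gamma_n$ and $\gamma$ are nondecreasing and lie between $\min\{s,1\}$ and $1$. For fixed $\eps>0$, convergence at the multiples of $\eps$ gives, uniformly in $s\ge0$,
\begin{equation}\label{eq:uniform}
\gamma(s)\le\gamma_n(s+\eps)+o(1),\qquad\gamma_n(s)\le\gamma(s+\eps)+o(1).
\end{equation}

\emph{A local inequality.} For an integer $q\ge0$ put $F_q(s)=\gamma(s)-qs$. Suppose that $s>0$, that $\gamma'(s)$ exists and is less than $q+1$, and that $0<t<\gamma(s)/(q+1)$. We claim that
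\begin{equation}\label{eq:local}
\inf_{0\le u\le t}\bigl\{F_q(s+u)-F_q(s)+t-u\bigr\}\le0.
\end{equation}
Let $\omega=\inf_{0\le u\le t}\{\gamma(s+u)-(q+1)u\}>0$. For a small fixed $\eps\in(0,\omega)$, take
\[
a=n^{s+\eps},\quad r=\lambda a,\quad X=n^\eps,\quad L=\lfloor n^t\rfloor,\quad w=\lfloor n^{\omega-\eps}\rfloor.
\]
The ratio of the two volumes in Lemma~\ref{lem:partition} has base-$n$ logarithm at most $\gamma(s+2\eps+\eps^2)-\gamma(s+\eps-\eps^2)+o(1)$. As $\eps\to0$, this difference of values of $\gamma$ is $\gamma'(s)\eps+o(\eps)$, which is less than $(q+1)\eps$. So $N$ has a $(q,\lambda a,n^{s+2\eps+o(1)})$-partition.

For $j=n^u\le L$ and large $n$, \eqref{eq:uniform} with $\eps/2$ gives $\vol(ja/3)\ge n^{\gamma(s+u)-\eps}\ge wj^{q+1}$. Lemma~\ref{lem:crowd} now yields $t+\omega-\eps\le\gamma(s+3\eps)$. Letting $\eps\to0$ gives $t+\omega\le\gamma(s)$, which is~\eqref{eq:local}.

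\emph{Slopes are integers.} Suppose that $q<\gamma'(s)<q+1$. For some $c>0$ and all small $u\geq0$, we have $F_q(s+u)-F_q(s)\ge cu$. This contradicts~\eqref{eq:local} for small $t$.

\emph{Slopes do not increase.} Let $s_q$ be the infimum of the $s>0$ at which $\gamma'(s)$ exists and is at most $q$, and put $s_{-1}=\infty$. Then $s_0\le1$. Also $s_q\downarrow0$, because a monotone function has a finite derivative almost everywhere. On $(0,s_{q-1})$ we have $\gamma'\ge q$ almost everywhere. The increase of a nondecreasing function is at least the integral of its derivative, so $F_q$ is nondecreasing there.

Suppose that $s_q<s_{q-1}$. There are points $s\in[s_q,s_{q-1})$ with $\gamma'(s)=q$ arbitrarily close to $s_q$. We claim that $F_q$ is constant on $[s,s_{q-1})$ for each of them. Otherwise, let $s^*<s_{q-1}$ be the supremum of the points of this interval at which $F_q$ equals $F_q(s)$. Choose $0<t<\gamma(s)/(q+1)$ with $s^*+t<s_{q-1}$. Choose $s'\in[s,s^*]$ within $t/2$ of $s^*$, taking $s'=s$ if $s^*=s$ and $s<s'<s^*$ otherwise. Then $\gamma'(s')=q$, and the infimum in~\eqref{eq:local} at $s'$ is at least
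\[
\min\{t/4,\;F_q(s'+3t/4)-F_q(s')\}>0.
\]
This contradiction shows that $\gamma$ is linear with slope $q$ on $(s_q,s_{q-1})$.

\emph{There are no jumps.} Suppose that $s_q<s_{q-1}<\infty$ and that the one-sided limits of $\gamma$ at $s_{q-1}$ differ by $J>0$. Apply~\eqref{eq:local} at $s_{q-1}-t/2$ with $t$ small. The expression is at least $t/2$ for $u\le t/2$, and at least $J-qt>0$ for $u>t/2$. This is again a contradiction.

Thus $\gamma$ is continuous on $(0,\infty)$, has the stated slopes, and equals $1$ for $s\ge1$. This is~\eqref{eq:profile}. Letting $s\to0$ shows that $\sum_qs_q\le1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:stretch}, $\lambda=n^{o(1)}$. Suppose that infinitely many hosts violate the conclusion. By Helly's selection theorem, $\gamma_n$ converges pointwise along a subsequence of them, so Lemma~\ref{lem:profile} applies.

Fewer than $1/\eps$ of the $s_q$ exceed $\eps$. Let $M$ be the $n$-vertex mesh with a side $\lfloor n^{s_q}\rfloor$ for each of these, padded with sides of length $1$ to dimension $\lceil1/\eps\rceil$. By~\eqref{eq:profile}, $\vol_M(n^s)=n^{\gamma(s)+o(1)}$ uniformly for $s\ge\eps$. With~\eqref{eq:uniform}, this gives for all $r\ge1$
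\[
\vol_M(r)\le n^{o(1)}\vol_N(n^{2\eps}r),\qquad\vol_N(r)\le n^{o(1)}\vol_M(n^\eps r).
\]
All volumes are at most $n$. So Observation~\ref{obs:growth}, applied to $N$ and to $M$, turns these bounds into
\[
\vol_M(r)\le\vol_N(n^{3\eps}r),\qquad\vol_N(r)\le\vol_M(n^{3\eps}r).
\]
The second inequality is the required growth condition. The first makes $n^{3\eps}d_M$ admissible, so there is a bijection $M\to N$ of dilation at most $\lambda n^{3\eps}\le n^{4\eps}$. This contradicts the choice of the hosts. \qed
\end{proof}

\begin{proof}[of the lower bounds in Corollary~\ref{cor}]
By Lemma~\ref{lem:stretch}, it suffices to bound $\lambda$.

(i) Take $L=\lfloor n^{1/(q+1)}\rfloor$, $w=1$ and $a=Cn^{1/Q}/L$. Then $\vol(ja/3)\ge n(j/L)^Q\ge j^{q+1}$ for $j\le L$. Since $Q<q+1$, Lemma~\ref{lem:partition} applies at $r=\lambda a$ with $X$ a power of $\ell$. Lemma~\ref{lem:crowd} gives $L\le\ell^C(\lambda a)^Q$, and hence $\lambda^Q\ge n^{(Q-q)/(q+1)}/\ell^C$.

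(ii) A constant multiple of the metric of the mesh is admissible, so $\alpha\le C\lambda$.

(iii) The group consists of the upper unitriangular $3\times3$ matrices, so $n=p^3$. Over $\mathbb Z$, a word of length $r\geq1$ has entries of absolute value at most $r^2$. Hence a nontrivial element that is trivial modulo $p$ has length at least $\sqrt p$. Balls of radius less than $\sqrt p/4$ are therefore isometric to those of the group over $\mathbb Z$.

That group has growth $\Theta(r^4)$. It also has asymptotic Assouad--Nagata dimension $3$~\cite{HP}, which gives a $(3,r,Cr)$-partition for every $r\ge1$. Take $q=3$, $w=1$, a large constant $a$, and $L=\lfloor cp^{2/5}\rfloor$ with $c$ small. If $\lambda\le p^{1/10}$, then Lemma~\ref{lem:crowd} applies and gives $L\le C\lambda^4$. In either case $\lambda=\Omega(p^{1/10})$. \qed
\end{proof}

\section{An Upper Bound}\label{sec:upper}

Both algorithms follow a changing admissible metric by repairing an earlier embedding. A repair worsens the stretch, so we must avoid long chains of repairs. For this we use a schedule in the style of Bentley and Saxe~\cite{BS}.

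As in~\cite{OPSSS}, we work in \emph{phases} of $T=n^2$ requests. Every algorithm pays at least $n^2$ in a phase, so we can afford any configuration at its start. An incomplete last phase only affects the additive constant.

Let $b\geq2$ and $K$ be integers with $b^K>T$. For $1\le t\le T$, obtain $t^-$ from $t$ by setting its last nonzero base-$b$ digit to zero.

\begin{observation}\label{obs:tree}
The parent map $t\mapsto t^-$ defines a tree of depth at most $K$ rooted at $0$. The intervals $(t^-,t]$ split into at most $Kb$ families of disjoint intervals. For points $x_0,\dots,x_T$ of any metric space,
\[
\sum_t\operatorname{dist}(x_{t-1},x_t)\le2\sum_t\operatorname{dist}(x_{t^-},x_t).
\]
\end{observation}

The families are given by the position and value of the erased digit. The inequality holds because $0,1,\dots,T$ is a depth-first order of the tree.

\subsection{A Randomized Algorithm for Every Homogeneous Host}

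The first lemma repairs an embedding whose errors can be blamed on individual nodes. It uses a random retraction, as in~\cite{CKR,LN}.

\begin{lemma}\label{lem:repair}
Let $\delta$ be admissible on $V$, let $m:V\to(0,\infty)$, and let $\Lambda\ge\kappa\ell^5$. Suppose that a random configuration $H$ satisfies
\[
\E\,d_*(Hu,Hv)\le\Lambda\bigl(\delta(u,v)+m(u)+m(v)\bigr)\qquad\text{for all }u,v.
\]
From $H$, $\delta$ and $m$ one can sample a configuration $H'$ with
\[
\E\,d_*(H'u,H'v)\le C\ell\Lambda\,\delta(u,v),\qquad
\E\sum_vd_*(Hv,H'v)\le C\ell\Lambda\sum_vm(v).
\]
\end{lemma}

\begin{proof}
The function $f(v)=\min_a\{\delta(v,a)+m(a)\}$ is positive, $1$-Lipschitz and at most $m(v)$. Independently of $H$, let $\pi v$ be selected at scale $1$ for the function
\[
a\mapsto\ln\frac{\delta(v,a)+m(a)}{f(v)}.
\]
Then $\delta(v,\pi v)+m(\pi v)\le3f(v)$.

Suppose that $f(u)\le f(v)$. The functions for $u$ and $v$ differ by at most $2\delta(u,v)/f(u)$, so $\Pr[\pi u\ne\pi v]\le4\ell\delta(u,v)/f(u)$. Moreover,
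\[
\delta(\pi u,\pi v)+m(\pi u)+m(\pi v)\le4\delta(u,v)+6f(u).
\]
Hence $X=H\circ\pi$ satisfies $\E\,d_*(Xu,Xv)\le C\ell\Lambda\delta(u,v)$. It also satisfies $\E\,d_*(Xv,Hv)\le4\Lambda m(v)$. Apply Lemma~\ref{lem:balance} to $X$, with $h=H$. \qed
\end{proof}

By the minimax theorem, it will suffice to handle a known distribution of requests. The metric that we follow is then the conditional expectation of the offline distances. This metric may fluctuate a great deal. The next lemma shows that its decreases beyond a factor $C\ell^2$ can be blamed on nodes, at a total price close to the offline movement.

Let $\sigma_1,\dots,\sigma_T$ and configurations $h^*_0,\dots,h^*_T$ have any joint distribution. Let $\F_t$ be the information in the first $t$ requests, and put
\[
\delta_t(u,v)=\E[d_N(h^*_tu,h^*_tv)\mid\F_t],\qquad W=\E\sum_t\|h^*_t-h^*_{t-1}\|.
\]

\begin{lemma}\label{lem:posterior}
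For all $s<t$ there is a function $m_{s,t}:V\to(0,\infty)$, determined by $\F_t$, such that
\begin{equation}\label{eq:blame}
\delta_s(u,v)\le C\ell^2\delta_t(u,v)+m_{s,t}(u)+m_{s,t}(v)\qquad\text{for all }u,v.
\end{equation}
For every fixed family of disjoint intervals $(s,t]$,
\[
\E\sum_{(s,t]}\sum_vm_{s,t}(v)\le C\ell^4(W+n^2).
\]
\end{lemma}

\begin{proof}
Let $Z=V\times\{0,\dots,T\}$, and write $v^t$ for $(v,t)$. Define pseudometrics on $Z$ by
\[
\Delta_t(u^i,v^j)=\E[d_N(h^*_iu,h^*_jv)\mid\F_t],\qquad D_t=\max_{t\le t'\le T}\Delta_{t'}.
\]
The pseudometric $D_t$ depends on the future, but it is nonincreasing in $t$.

Each distance under $\Delta_t$ is a martingale in $[0,n]$. By Doob's maximal inequality, such a martingale with current value $a$ has expected future maximum at most
\begin{equation}\label{eq:doob}
a+\int_a^n\frac ax\,dx\le C\ell(a+n^{-2}).
\end{equation}

Fix a power of two $g\in[\frac14,n]$. Draw one selection rule on $Z$ at scale $g$, independently of the input, and define the label $y_t(v)=\sel(D_t(v^t,\cdot))$. Let $p_t(v)$ be its law given $\F_t$, and write $\TV$ for total variation distance. The labels have three properties.
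\begin{enumerate}
\item Since $D_t\ge\Delta_t$, the law $p_t(v)$ is supported within $\Delta_t$-distance $g$ of $v^t$. So $\TV(p_t(u),p_t(v))=1$ whenever $\delta_t(u,v)>2g$.
\item By Lemma~\ref{lem:select} and~\eqref{eq:doob}, $\TV(p_t(u),p_t(v))\le C\ell^2\delta_t(u,v)/g$.
\item The expected number of pairs $(v,t)$ with $y_t(v)\ne y_{t-1}(v)$ is at most $C\ell^2(n+W/g)$.
\end{enumerate}
For the third, note that $D_t(v^t,\cdot)\le D_{t-1}(v^{t-1},\cdot)+D_0(v^{t-1},v^t)$ and apply the first part of Lemma~\ref{lem:select}. The $\phi$-terms telescope to at most $\ln|Z|$ per node. By~\eqref{eq:doob}, $\E\sum_{v,t}D_0(v^{t-1},v^t)\le C\ell(W+n)$.

Next we bound the changes of the laws. Fix $v$ and omit it from the notation. For $s<t$, let $\pi=\Pr[y_s\ne y_t]$, and let $q$ be the law of $y_s$ given $\F_t$. Then $\E\TV(p_t,q)\le\pi$. With $\mathcal H$ denoting entropy, the inequalities of Pinsker and Fano give
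\begin{align*}
2\,\E\TV(q,p_s)^2&\le\mathcal H(y_s\mid\F_s)-\mathcal H(y_s\mid\F_t),\\
\mathcal H(y_t\mid\F_t)&\le\mathcal H(y_s\mid\F_t)+C\ell(\pi+n^{-2}).
\end{align*}
Consequently
\[
\E\TV(p_s,p_t)^2\le\mathcal H(y_s\mid\F_s)-\mathcal H(y_t\mid\F_t)+C\ell(\pi+n^{-2}).
\]
Complete the given intervals to a partition of $(0,T]$, and sum over the intervals and over $v$. The entropies telescope. By the third property, $\tau^g_{s,t}(v)=\TV(p_s(v),p_t(v))$ satisfies
\[
\E\sum_{(s,t]}\sum_v\tau^g_{s,t}(v)^2\le C\ell^3(n+W/g).
\]
Now put $m_{s,t}(v)=1/n+36\sum_gg\,\tau^g_{s,t}(v)^2$. Summing over $g$ gives the claimed total.

To prove~\eqref{eq:blame} for $u\ne v$, choose $g$ with $2g<\delta_s(u,v)\le4g$. The first two properties give
\[
1\le\tau^g_{s,t}(u)+\tau^g_{s,t}(v)+C\ell^2\delta_t(u,v)/g.
\]
One of these three terms is at least $1/3$. In each case the right side of~\eqref{eq:blame} is at least $4g$, for a suitable constant. \qed
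\end{proof}

\begin{theorem}\label{thm:rand}
Every $\kappa$-homogeneous host has $\rr\le\kappa\cdot2^{O(\sqrt{\log n\log\log n})}$.
\end{theorem}

\begin{proof}
Consider one phase, in which both the online and the offline algorithm choose their initial configuration for free. Fix a distribution of $\sigma$, and let $h^*$ be an optimal solution, of cost $\OFF(\sigma)\ge n^2$. The metrics $\delta_t$ are admissible by Observation~\ref{obs:average}.

Obtain $H_0$ from Lemma~\ref{lem:balance}, with $\delta_0$ and a constant map $X$. On request $t$, obtain $H_t$ from the stored configuration $H_{t^-}$ by Lemma~\ref{lem:repair}, using $\delta_t$ and $m_{t^-,t}$. By~\eqref{eq:blame}, the bound on the expected stretch grows by a factor $C\ell^3$ along each edge of the tree. Thus, with $\Lambda=C\kappa\ell^5(C\ell^3)^K$,
\[
\E[d_*(H_tu,H_tv)\mid\sigma]\le\Lambda\delta_t(u,v).
\]
Since $\F_t$ determines $\sigma_t$, the quantity $\E\sum_t\delta_t(\sigma_t)$ is the expected offline service cost. So the expected online service cost is at most $4\Lambda\,\E\,\OFF$. By Observation~\ref{obs:tree} and Lemmas~\ref{lem:repair} and~\ref{lem:posterior}, the expected number of swaps is at most $C\Lambda Kb\ell^4(W+n^2)$. Finally, $W+n^2\le3\,\E\,\OFF$.

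Take $K=\lceil\sqrt{\ell/\ln\ell}\,\rceil$ and $b=\lfloor n^{2/K}\rfloor+1$. Then $\rho=C\Lambda Kb\ell^4$ is within the stated bound, and every distribution admits an algorithm of expected cost at most $\rho\,\E\,\OFF$. A phase has finitely many request sequences and deterministic strategies. The minimax theorem therefore gives one randomized algorithm of expected cost at most $\rho\,\OFF(\sigma)$ for every $\sigma$. Run it in each phase, paying at most $2n^2$ for the initial configuration. \qed
\end{proof}

\subsection{Removing Randomness on a Mesh}

A mesh can follow a changing metric for all pairs at once. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:track}
Let $M$ be a mesh of fixed dimension. Suppose that metrics $\delta_0,\dots,\delta_T$ on $V$ and functions $m_1,\dots,m_T:V\to[0,\infty)$ arrive online. Assume that distinct nodes have distance at least $1$, that balls of radius $r\ge1$ have $O(U(r))$ nodes, and that
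\[
\delta_{t-1}(u,v)\le\delta_t(u,v)+m_t(u)+m_t(v)\qquad\text{for all }t,u,v.
\]
Then a deterministic online algorithm finds bijections $h_t:V\to M$ with
\[
d_M(h_tu,h_tv)\le\ell^C\delta_t(u,v),\qquad
\sum_{t,v}d_M(h_{t-1}v,h_tv)\le\ell^C\Bigl(1+\sum_{t,v}m_t(v)\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:det}
Every $(\alpha,\beta)$-mesh of fixed dimension has $\rd\le\alpha\beta\ell^C\rr$.
\end{theorem}

\begin{proof}
Let $H_t$ be the configurations of a randomized algorithm on $N$. The quantities
\[
\delta_t(u,v)=2\beta\,\E\,d_N(H_tu,H_tv),\qquad m_t(v)=2\beta\,\E\,d_N(H_{t-1}v,H_tv)
\]
are deterministic functions of the first $t$ requests. By Observation~\ref{obs:average}, a $\delta_t$-ball of radius $r$ has at most $2\vol_N(r/\beta)\le2\vol_M(r)$ nodes. So Lemma~\ref{lem:track} applies in each phase. Compose its bijections with the map $M\to N$ of dilation $\alpha$. The cost of a phase, including its initial move, is at most $\alpha\beta\ell^C$ times the expected cost of the randomized algorithm in that phase. \qed
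\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
Part (a) and the randomized bounds in the corollary follow from Theorem~\ref{thm:rand}. Necessity in (b) is Theorem~\ref{thm:lower}. For sufficiency, Theorems~\ref{thm:rand} and~\ref{thm:det} give $\rd\le n^{2\eps+o(1)}$ for every $\eps>0$. They also give the upper bound in Corollary~\ref{cor}(ii), where the host is an $(\alpha,O(1))$-mesh of dimension $Q$. \qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Avin, van Duijn and Schmid~\cite{ADS}. They prove an $\Omega(\log n)$ deterministic lower bound on the line, outline its extension to grids, and match it on long request sequences drawn from a path. Our adversary, like theirs, requests a most stretched pair. Aksenov et al.~\cite{APSS} extend the upper bound to cycles and ladders.

Olver et al.~\cite{OPSSS} study arbitrary requests on the line and prove a randomized $\Omega(\log n)$ lower bound. Their offline approximation was improved in~\cite{BE,JQ}. Dallot et al.~\cite{DPBMS} solve a learning variant for cliques and paths, and note that only the trivial online upper bound was known in general. The optimal ratios for star hosts are found in~\cite{DMPS}, as a step toward general topologies. In balanced repartitioning~\cite{ABLPS}, the host consists of clusters within which communication is free. Strong deterministic lower bounds are known there, but that cost model does not cover our hosts.

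Static layouts under a volume condition go back to Feige~\cite{Fei} for the line and Vempala~\cite{Vem} for grids; see also Krauthgamer and Lee~\cite{KL}. The multiscale random displacements in the appendix belong to this tradition. Here they must also repair a given layout at a cost proportional to the change, and fill the host exactly. Lemma~\ref{lem:balance} builds on random hierarchical decompositions~\cite{Bar,CKR}.

Growth bounds asymptotic dimension by~\cite{Pap,BY}. Asymptotic dimension is in turn a known obstruction to Lipschitz maps with bounded fibers~\cite{BST}. Section~\ref{sec:lower} uses finite versions of both facts. What it adds is the link to competitive ratios, and the deduction of the entire growth profile and a spanning mesh.

\section{Conclusion}\label{sec:conclusion}

On homogeneous hosts, randomized algorithms always achieve a subpolynomial ratio, and deterministic ones do so exactly on near-meshes. Outside this class of hosts we have no characterization. Within it, we do not know whether $\rd=\lambda\cdot n^{\pm o(1)}$ always holds, as it does for hosts of integer dimension. It would also be valuable to attain our upper bounds with efficient or distributed algorithms.

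\appendix
\section{Geometric Proof of Lemma~\ref{lem:track}}

We first maintain a Lipschitz map into a torus with almost uniform density. Heat flow then makes the density exactly uniform, and integer flows turn the result into a bijection. We assume $L_1\ge\ell^{14}$, since otherwise any fixed bijection works.

Let $\mathbb T=\mathbb R^d/\prod_i2L_i\mathbb Z$, and let $\mu$ be its uniform measure of total mass $n$. We write $|\cdot|$ for Euclidean length in $\mathbb R^d$ or $\mathbb T$. A Gaussian of \emph{width} $r$ has mean $0$ and covariance $r^2I$. Let $K_r$ be the density of its projection to $\mathbb T$, with respect to $\mu$. Thus $K_r(z)$ is a sum of Gaussian terms, one for each lift $\xi\in\mathbb R^d$ of $z$. We use these standard estimates for $r\ge1$.
\begin{enumerate}
\item[(K1)] $K_r\le C/U(r)$ and $|\nabla K_r|\le C/(rU(r))$. If $|z|\le r$, then $K_r(z)\ge c/U(r)$.
\item[(K2)] $\int|\nabla^iK_r|\,d\mu\le Cr^{-i}e^{-cr^2/L_1^2}$ for $i=1,2$.
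\item[(K3)] The lifts with $|\xi|\ge\ell r$ contribute at most $n^{-10}$ to $K_r(z)$. If $r\ge\ell L_1$, then $|K_r-1/n|\le n^{-10}$.
\end{enumerate}
They follow from the Gaussian sum and, for $r\ge L_1$, from its Fourier series.

For $x:V\to\mathbb R^d$, put $\psi^x_r(z)=\sum_vK_r(z-x(v))$. Let $r_j=2^j\ell^{11}$. Call $x$ \emph{$\eps$-even} if $|\psi^x_{r_0}-1|\le\eps$ everywhere. By convolution, the same bound then holds for all widths $r\ge r_0$. If $\eps\le1$, then by (K1) every ball of radius $r\ge r_0$ in $\mathbb T$ receives at most $CU(r)$ nodes.

\subsection{Keeping the Density Almost Uniform}

\begin{lemma}\label{lem:even}
Let $\delta$ be a metric on $V$ whose balls of radius $r\ge1$ have $O(U(r))$ nodes.
\begin{enumerate}
\item[(a)] Some $C\ell^{-3}$-even map $x'$ satisfies $\|x'(u)-x'(v)\|_\infty\le\ell^{15}\delta(u,v)$ for all $u,v$.
\item[(b)] Let $x$ be $\eps$-even with $\eps\le\frac12$, and let $m\ge0$. Suppose that $\|x(u)-x(v)\|_\infty\le\Lambda(\delta(u,v)+m(u)+m(v))$ for all $u,v$. Then some $(\eps+C\ell^{-3})$-even map $x'$ satisfies
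\begin{gather*}
\|x'(u)-x'(v)\|_\infty\le\bigl((1+1/\ell)\Lambda+\ell^{15}\bigr)\delta(u,v),\\
\sum_v|x'(v)-x(v)|\le\ell^C\Lambda\sum_vm(v).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b), and obtain (a) at the end. McShane's formula
\[
y_i(v)=\min_a\{x_i(a)+\Lambda m(a)+\Lambda\delta(a,v)\}
\]
defines a map $y$ with $\Lambda$-Lipschitz coordinates and $|y_i(v)-x_i(v)|\le\Lambda m(v)$. Put $W=\sum_v|y(v)-x(v)|\le C\Lambda\sum_vm(v)$. We restore evenness by adding noise where it is needed.

\emph{The amount of noise.} For $z\in\mathbb T$ and $r\ge r_0$, call $(z,r)$ \emph{bad} if $|\psi^y_r(z)-\psi^x_r(z)|>\ell^{-3}$. By (K3), this requires $r<\ell L_1$. Let $J=O(\ell)$ be least with $r_J\ge8\ell L_1$. For $0\le j\le J$, define
\begin{gather*}
\chi(z)=\sup_{(z',r)\text{ bad}}\bigl(8r-\ell^{-6}|z-z'|\bigr)^+,\\
a_j(z)=\min\{r_j,(\chi(z)-r_j)^+\},\qquad\tau(z)^2=r_0^2+\sum_ja_j(z)^2,
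\end{gather*}
with $\chi=0$ if no pair is bad.

The intervals $[r_j,2r_j]$ have disjoint interiors. Hence $\sum_ja_j\le\chi$ and $\sum_j|a_j(z)-a_j(z')|\le\ell^{-6}|z-z'|$. In particular $\tau$ is $\ell^{-6}$-Lipschitz. Also $\tau\ge\chi/4$, since $\tau\ge r_0$ and $a_j=r_j$ wherever $\chi\ge2r_j$. Therefore $(z,\tau(z))$ is never bad, as that would give $\chi(z)\ge8\tau(z)$.

We claim that
\begin{equation}\label{eq:noise}
\sum_v\chi(y(v))\le\ell^CW.
\end{equation}
Among the points that are bad for some $r\in[r_j,2r_j)$, choose a maximal set $S_j$ with pairwise distances greater than $4\ell r_j$. Fix $z\in S_j$. By (K1) and (K3), the nodes with $x(v)$ or $y(v)$ within $2\ell r_j$ of $z$ have total displacement at least $c\ell^{-3}r_jU(r_j)$. Each node counts for at most two points $z$, so $|S_j|r_jU(r_j)\le C\ell^3W$.

Bad pairs of this scale contribute at most $16r_j$ to $\chi$, and only within $17\ell^6r_j$ of $S_j$. If $y(v)$ lies in that region, then $|y(v)-x(v)|\ge r_j$ or $x(v)$ is within $18\ell^6r_j$ of $S_j$. Since $x$ is even, there are at most $W/r_j+\ell^C|S_j|U(r_j)$ such nodes. Multiplying by $16r_j$ and summing over $j$ proves~\eqref{eq:noise}.

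\emph{The noise.} Let $Z_{j,a}$, for $0\le j\le J$ and $a\in V$, be independent standard Gaussians in $\mathbb R^d$. Put
\[
w_{j,v}(a)=\bigl(n^{-2\delta(v,a)/2^j}-n^{-2}\bigr)^+,\qquad
G_j(v)=\sum_a\frac{w_{j,v}(a)}{\|w_{j,v}\|_2}Z_{j,a},
\]
and define
\[
x'(v)=y(v)+\sum_ja_j(y(v))\,G_j(v).
\]
Each $G_j(v)$ is a standard Gaussian. It depends only on the $Z_{j,a}$ with $\delta(v,a)<2^j$.

Let $\eta=2\ell\delta(u,v)/2^j$. If $\eta\le1$, then $|w_{j,u}(a)-w_{j,v}(a)|\le2\eta(w_{j,v}(a)+n^{-2})$. Since $\|w_{j,v}\|_2\ge1-n^{-2}$, the normalized weight vectors are within $C\eta$ of each other. This is trivially true also for $\eta>1$. With probability $1-o(1)$ we therefore have, for all $j,u,v$,
\[
\|G_j(v)\|_\infty\le\ell,\qquad\|G_j(u)-G_j(v)\|_\infty\le C\ell^2\delta(u,v)/2^j.
\]
On this event, the coordinates of $x'$ have Lipschitz constant at most $\Lambda+\sqrt d\,\ell^{-5}\Lambda+C\ell^{14}$, as required. The movement bound follows from~\eqref{eq:noise}.

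\emph{The expected density.} Fix $z\in\mathbb T$. We have
\[
\E\,\psi^{x'}_{r_0}(z)=\sum_vK_{\tau(y(v))}(z-y(v)).
\]
Compare this with $\psi^y_{\tau(z)}(z)$, one lift $\xi$ of $z-y(v)$ at a time. The two widths differ by at most $\ell^{-6}|\xi|$. If $|\xi|\le2\ell\tau(z)$, their ratio is $1\pm2\ell^{-5}$, and the Gaussian terms have ratio $1\pm C\ell^{-3}$. Otherwise $|\xi|$ exceeds $\ell$ times either width, and (K3) applies. Since $(z,\tau(z))$ is not bad and $x$ is $\eps$-even, the expectation is within $\eps+C\ell^{-3}$ of $1$.

\emph{Concentration.} We use a consequence of~\cite[Theorem 2.3]{Jan}. Suppose that variables in $[0,B]$ have a dependency graph of maximum degree less than $D$, and that their sum has mean at most $2$. For $t\le1$, the sum then deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/(BD))$.

Reveal $G_J,\dots,G_0$ in this order. After $G_j$ is revealed, the conditional mean of $\psi^{x'}_{r_0}(z)$ is
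\[
\sum_vK_{\tau_j(v)}\Bigl(z-y(v)-\sum_{i\ge j}a_i(y(v))G_i(v)\Bigr),\qquad
\tau_j(v)^2=r_0^2+\sum_{i<j}a_i(y(v))^2.
\]
The term of $v$ depends on $G_j$ only if $a_j(y(v))>0$. In that case $j=0$ or $a_{j-1}(y(v))=r_{j-1}$. So $\tau_j(v)\ge r_j/2$, and the term is at most $B=C/U(r_j)$.

Given the higher levels, joining nodes at $\delta$-distance at most $2^{j+1}$ yields a dependency graph. As $r_j\le16\ell L_1$, we may take $D=CU(2^{j+1})\le C\ell^{-10}U(r_j)$. Hence, while the conditional mean is at most $2$, each step changes it by at most $\ell^{-4}$, except with probability $2e^{-c\ell^2}$. The total change is then at most $C\ell^{-3}$.

The function $\psi^{x'}_{r_0}$ is $Cn$-Lipschitz. A union bound over an $n^{-2}$-net of $\mathbb T$, which has $n^{O(1)}$ points, shows that $x'$ is $(\eps+C\ell^{-3})$-even with probability $1-o(1)$. Some outcome therefore satisfies all claims of (b).

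For (a), use the same noise with $y=0$ and $a_j=r_j$ for all $j$. The expected density is within $n^{-9}$ of $1$ by (K3). The Lipschitz and concentration arguments are unchanged. \qed
\end{proof}

Apply Observation~\ref{obs:tree} with $b=2$ and $K=O(\ell)$. Obtain $x_0$ from part (a). Obtain $x_t$ from $x_{t^-}$ by part (b), with $\delta=\delta_t$ and $m=\sum_{t^-<i\le t}m_i$. The lemma asserts existence, so these choices can be made deterministically. All the maps $x_t$ are $C\ell^{-2}$-even, and
\begin{equation}\label{eq:xt}
|x_t(u)-x_t(v)|\le\ell^C\delta_t(u,v),\qquad
\sum_{t,v}|x_t(v)-x_{t-1}(v)|\le\ell^C\sum_{t,v}m_t(v).
\end{equation}

\subsection{Making the Density Exactly Uniform}

We transport along the heat flow, as Kim and Milman~\cite{KM} do in another setting. Let $\xi$ be a Gaussian of width $2r_0$.

\begin{lemma}\label{lem:heat}
Let $\eps=O(\ell^{-2})$. To every $\eps$-even $x$ one can assign a $2$-Lipschitz map $\Phi^x:\mathbb T\to\mathbb T$ such that the laws of the points $\Phi^x(x(v)+\xi)$ sum to $\mu$. Any two such maps $x,x'$ satisfy
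\[
\sum_v\E\bigl|\Phi^x(x(v)+\xi)-\Phi^{x'}(x'(v)+\xi)\bigr|\le C\ell\sum_v|x(v)-x'(v)|.
\]
\end{lemma}

\begin{proof}
Write $\psi_r=\psi^x_r$, so that $\partial_r\psi_r=r\Delta\psi_r$. The vector field $A_r=-r\nabla\psi_r/\psi_r$ satisfies $\partial_r\psi_r+\operatorname{div}(\psi_rA_r)=0$. Its flow $\Phi_r$, started at $r=2r_0$, thus carries $\psi_{2r_0}\mu$ to $\psi_r\mu$.

For $r\ge2r_0$, the function $\psi_r-1$ is the convolution of $\psi_{r_0}-1$ with a Gaussian of width at least $r/2$. Put $\omega(r)=e^{-cr^2/L_1^2}/r$. By (K2),
\[
|A_r|\le C\eps r\omega(r),\qquad|\nabla A_r|\le C\eps\omega(r),\qquad\int_{2r_0}^\infty\omega(r)\,dr\le C\ell.
\]
Hence $\Phi_r$ converges uniformly to a map $\Phi^x$ with Lipschitz constant $e^{C\eps\ell}\le2$. Since $\psi_r\to1$, it carries $\psi_{2r_0}\mu$ to $\mu$.

Mark the objects that belong to $x'$ by primes. Put $W=\sum_v|x(v)-x'(v)|$ and
\[
D(r)=\sum_v\E\bigl|\Phi_r(x(v)+\xi)-\Phi'_r(x'(v)+\xi)\bigr|.
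\]
Then $D(2r_0)\le W$, and for almost all $r$,
\[
\frac{dD}{dr}\le C\eps\omega(r)D(r)+\int|A_r-A'_r|\,\psi'_r\,d\mu.
\]
We have $(A_r-A'_r)\psi'_r=r\nabla(\psi'_r-\psi_r)+A_r(\psi'_r-\psi_r)$. For $i=0,1$, we also have $\int|\nabla^i(\psi'_r-\psi_r)|\,d\mu\le W\int|\nabla^{i+1}K_r|\,d\mu$. By (K2), the integral in the display is at most $C\omega(r)W$. Gr\"onwall's inequality gives $D(\infty)\le C\ell W$. \qed
\end{proof}

\subsection{Rounding to a Bijection}

Fold $\mathbb T$ onto the box $\prod_i[0,L_i]$ by reflections. Folding is $1$-Lipschitz and carries $\mu$ to the uniform measure of mass $n$. The unit cubes of the box are the cells of $M$.

Let $\zeta$ be uniform in $[0,1]^d$ and independent of $\xi$. Let $Y_t(v)$ be the folded image of $\Phi^{x_t}(x_t(v)+\xi)+\zeta$, and put $z_t(v)=\E Y_t(v)$. By~\eqref{eq:xt} and Lemma~\ref{lem:heat}, the following hold for some $B\le\ell^C\sum_{t,v}m_t(v)$.
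\begin{itemize}
\item For each $t$, the laws of the $Y_t(v)$ sum to the uniform measure of mass $n$.
\item $|Y_t(v)-z_t(v)|\le C\ell^{12}$, except with probability $n^{-10}$.
\item $|z_t(u)-z_t(v)|\le\ell^C\delta_t(u,v)$, and $\sum_{t,v}|z_t(v)-z_{t-1}(v)|\le B$.
\item The expected number of pairs $(v,t)$ for which $Y_{t-1}(v)$ and $Y_t(v)$ lie in different cells is at most $B$.
\end{itemize}
The last item holds because the shift $\zeta$ puts two points at distance $a$ in different cells with probability at most $Ca$.

Give each node an \emph{anchor}, initially $z_0(v)$, and reset it to $z_t(v)$ whenever the two are more than $1$ apart. There are at most $B$ resets, and the anchors move at most $B$ in total.

Put $S=\lceil\ell^{13}\rceil$. Cut each side of length at least $2S$ into integer intervals of length between $S$ and $2S$. This divides the box into \emph{blocks}. Let $\nu\ge S$ be the least mass of a block. Every block has mass at most $2^d\nu$ and holds at least $\nu/2$ vertices of $M$. The \emph{home} of a node is the block of its anchor.

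\emph{A fractional flow.} We define a flow $f_t$ between adjacent blocks. Its net outflow from a block will be the number of nodes at home there, minus the number of vertices there. It is the sum of two parts.

First, send one unit from the anchor of each $v$ to $Y_t(v)$, changing the coordinates one at a time in a fixed order, and take the expectation. The net outflow from a block is its number of home nodes minus its mass. Outside the exceptional event, the path of $v$ crosses a given face between two blocks only if $Y_t(v)$ is within $C\ell^{12}$ of that face. This region has mass at most $C\nu/\ell$.

Second, send the fractional part of $in/P$ from cell $i$ to cell $i+1$ of the snake-like path, where $P=\prod_iL_i$. This flow does not depend on $t$. Its net outflow from a block is the mass minus the number of vertices. It carries at most $C\nu/S$ across any face.

Thus $\|f_t\|_\infty\le C\nu/\ell$. The sequence of blocks on the path of a node changes only if its anchor is reset or the cell of $Y_t(v)$ changes. Outside the exceptional event, that sequence has length $O(1)$. Hence $\sum_t\|f_t-f_{t-1}\|_1\le C(B+1)$.

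\emph{An integer flow.} A flow with integer net outflows can be rounded, up or down on each edge, without changing the net outflows or increasing the $\ell_1$-norm. Indeed, the flows with these net outflows that lie between the floors and the ceilings form an integral polytope, and the norm is linear on it.

Let $g_0$ be a rounding of $f_0$. Using the binary tree again, let $g_t$ be $g_{t^-}$ plus a rounding of $f_t-f_{t^-}$. Then $g_t$ has the net outflows of $f_t$, and Observation~\ref{obs:tree} gives
\[
\|g_t\|_\infty\le\|f_t\|_\infty+C\ell\le C\nu/\ell,\qquad\sum_t\|g_t-g_{t-1}\|_1\le C\ell(B+1).
\]

\emph{The bijection.} Every block is home to at least $\nu/2-C\nu/\ell$ nodes, which exceeds its total outgoing flow. For each unit of $g_t$ that leaves a block, designate a distinct node at home there and assign it to the receiving block. Assign all other nodes to their homes. Each block now receives exactly as many nodes as it has vertices.

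To update the assignment, drop the designations of nodes that changed home and those no longer needed. Then fill the missing ones from undesignated nodes. Each change of home and each unit of change in the flow reassigns $O(1)$ nodes. Nodes that keep their block keep their vertex, and the others take the vacant vertices of their new blocks. This defines $h_t$.

Every node lies within $CS$ of its anchor. For $u\ne v$ we have $\delta_t(u,v)\ge1$, so
\[
d_M(h_tu,h_tv)\le C|z_t(u)-z_t(v)|+CS\le\ell^C\delta_t(u,v).
\]
There are at most $C\ell(B+1)$ reassignments. Each moves a node by at most $CS$, plus $C$ times the movement of its anchor in that step. The total movement is therefore at most $\ell^C(B+1)$. All choices depend only on the laws of the random variables, so the algorithm is deterministic. This proves Lemma~\ref{lem:track}. \qed

\end{document}
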